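# Many-body quantum chaos with time reversal symmetry at finite local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral form factor (SFF) of the random phase model with time reversal symmetry (TRS) at finite local Hilbert space dimension $q$. Wu, Shivam and Chan showed that when $q\to\infty$ at fixed time $t$ and system size $L$, the mean SFF becomes an Ising partition function for global TRS and a generalized Potts partition function for Floquet TRS. At fixed coupling and with TRS unbroken, we prove these mappings on every connected graph of bounded degree once $q\ge Ct^2$ and $q\ge Ct^3$ respectively. Apart from a term exponentially small in $L$, the relative error is $O(t^2/q)$ or $O(t^3/q)$ per domain wall, rather than per site. The ramp $2t$ and the one-dimensional Thouless scaling functions of the Floquet model therefore hold already for $q\gg(\ln L)^3$. For the chain with global but not local TRS, we prove the Ising scaling functions at every fixed $q$ above a constant depending only on the coupling. The Thouless length is then renormalized, and we show that this is unavoidable when $q=o(\ln L)$.

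## I. Introduction

A chaotic quantum system is expected to have the spectral correlations of random matrix theory (RMT) [1]. A standard probe is the spectral form factor $K(t)=|\mathrm{Tr}\,U(t)|^2$, which is a sum over pairs of Feynman paths. In an extended system, different regions can pair the paths differently. The resulting domain walls lift the mean SFF above its RMT value until the Thouless time [2,3].

Wu, Shivam and Chan [4] developed this picture for systems with time reversal symmetry, where a path can also be paired with its reverse. For the random phase model (RPM) they mapped the mean SFF to a classical ferromagnet whose spins are the local pairings. They then obtained scaling functions in the Thouless scaling limit [5], in which $t,L\to\infty$ with $x=L/L_{\rm Th}(t)$ fixed and $L_{\rm Th}$ is the Thouless length.

Their circuit calculation sends $q\to\infty$ first. The order of limits matters, because $L$ is exponentially large in $t$ in the scaling limit. Every site carries corrections of order $1/q$, whereas a domain wall has weight of order $1/L$ or less. An estimate made site by site thus needs $q\gg L$. For smaller $q$, the scaling functions can survive only if the corrections cancel to high order away from the walls.

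In this paper we prove this cancellation. Sec. II gives an overview, and Sec. III defines the models. Sec. IV rewrites the SFF as a classical model that is exact at finite $q$. Sec. V contains the theorems and Sec. VI a discussion. The longer proofs are in the appendices.

## II. Results overview

Let $G$ be the set of leading local pairings, so that $|G|=2$ for global TRS and $|G|=2t$ for Floquet TRS. Let $Z$ be the partition function found in [4] at $q=\infty$, let $\langle\cdot\rangle$ be its Gibbs average, and let $n$ be the number of domain walls. Our main estimate is
$$
|\overline K-Z|\le Z\,\langle e^{3\eta n}-1\rangle+\eta^L,\qquad \eta=C\,|G|\,t^2/q .
$$
It holds for $t\ge3$ and small $\eta$, and $C$ depends only on the coupling and the maximal degree of the graph. The $L$ sites of a configuration without walls contribute no extensive error.

The large-$q$ mapping originates in [2], and Garratt and Chalker developed the domain wall picture at finite $q$ with the help of numerics [3]. Recent analytical work on generic Floquet circuits uses $q\to\infty$, semiclassics, or perturbation theory around dual-unitary points [6–9]. Proofs of the ramp at finite $q$ exist for dual-unitary circuits [10], which have no diverging Thouless time, and for a static local Hamiltonian [11]. The Ginibre derivation in [4] avoids large $q$ by replacing the circuit with a different ensemble. We know of no earlier proof of the Floquet scaling functions with $q\ll L$.

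Several of our tools have antecedents. Bordenave and Collins showed that centring products of Haar matrix elements gains powers of the dimension [12], and Lemma 2 uses this idea. Our fixed-$q$ argument reduces the SFF to a collision probability and expands it in domain wall histories. This follows the treatment of brickwork circuits by Zhou and Nahum [13] and by Dalzell, Hunter-Jones and Brandão [14]. Thouless scaling of collision probabilities was obtained in [15], for the RPM at $q=\infty$.

The main results, all for the RPM with unbroken symmetry and fixed coupling, are as follows.

- The Ising and generalized Potts mappings hold at finite $q$ on any connected graph of bounded degree, with the error bound above [Theorem 1].
- In one dimension, with global TRS and without local TRS, the Ising scaling functions hold at every sufficiently large fixed $q$, with a renormalized Thouless length [Theorem 2].
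- For that model with open boundaries, the unrenormalized scaling form fails when $q=o(\ln L)$ [Lemma 4].
- For Floquet TRS, the one-dimensional scaling functions hold when $q\gg(\ln L)^3$, and the ramp holds up to times of order $q^{1/3}$ [Corollary 1].

## III. Models

We place $q$-dimensional qudits on the $L\ge2$ sites of a connected simple graph $\Lambda$ with degrees at most $\Delta$, where $\Delta\ge2$. For chains with open or periodic boundary conditions (obc, pbc) we take $\Delta=2$. Throughout, $t\ge3$.

The RPM alternates layers of one-site gates with layers of diagonal two-site phase gates. Inside the trace, the two half layers of [4] merge into one. We label the phase layers by *times* $s\in\mathbb Z_t$ and the one-site layers by *steps* $r=(s,s+1)$, so that
$$
\mathrm{Tr}\,U(t)=\sum_{\{a_j(s)\}}\ \prod_{j}\prod_{r=(s,s+1)}[u_j(r)]_{a_j(s)\,a_j(s+1)}\ \prod_{\langle ij\rangle}\prod_s e^{i\varphi^{ij}_{a_i(s)a_j(s)}(s)} .
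$$
The phases in one layer are independent centred Gaussians of variance $\epsilon>0$. We write $\lambda=e^{-\epsilon}$ and denote the ensemble average by an overline. One-site gates come from the circular unitary or orthogonal ensemble (CUE, COE). All gates are independent apart from the following identifications.

1. **Global TRS without local TRS.** Here $\varphi(-s)=\varphi(s)$, and steps exchanged by $s\mapsto-s$ carry a CUE matrix and its transpose. For odd $t$, the step that is its own mirror image carries a COE matrix. We set $G=\{\mathrm{id},\,s\mapsto-s\}$.
2. **Global TRS with local TRS.** This is the same model with COE matrices on all steps, and the same $G$.
3. **Floquet TRS.** All phase layers coincide, and each site uses a single COE matrix. The group $G$ is the dihedral group $\mathbb D_t$ of the $2t$ maps $s\mapsto c\pm s$.
4. **Floquet without TRS.** This is model 3 with CUE matrices, and $G$ consists of the $t$ translations.

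For $g,h\in\mathbb D_t$ let $d(g,h)=\#\{s:g(s)\ne h(s)\}$. Distinct dihedral maps agree at no more than two times, so $t-2\le d(g,h)\le t$ for $g\ne h$. The large-$q$ result of [2,4] is
$$
\lim_{q\to\infty}\overline K=Z:=\sum_{g\in G^\Lambda}\prod_{\langle ij\rangle}\lambda^{d(g_i,g_j)} .
$$
A *wall* is a bond whose two spins differ. For global TRS a wall has weight $\lambda^{\alpha(t)}$, where $\alpha(t)=t-1$ for odd $t$ and $\alpha(t)=t-2$ for even $t$.

## IV. Diagrammatical approach

At each site, $K$ involves a forward path $(a_s)$ and a backward path $(b_s)$. We write $s$ for a point of the forward path and $s^*$ for a point of the backward path. The *pattern* $\pi$ of $(a,b)$ is the partition of these $2t$ points into blocks with equal labels. By permutation invariance, the average
$$
w(a,b)=\overline{\prod_{r=(s,s+1)}u(r)_{a_sa_{s+1}}\,u(r)^*_{b_sb_{s+1}}}
$$
depends only on $\pi$. The total weight of a pattern with $|\pi|$ blocks is
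$$\mu(\pi)=q(q-1)\cdots(q-|\pi|+1)\,w(a,b).$$

On a bond $\langle ij\rangle$, put two points in the same *cell* if they share a block of $\pi_i$, share a block of $\pi_j$, and use the same phase layer. Each cell corresponds to one independent Gaussian phase. Let $I$ be the number of its forward points minus the number of its backward points. Averaging the phases gives, exactly,
$$
\overline K=\sum_{\{\pi_j\}}\prod_j\mu(\pi_j)\prod_{\langle ij\rangle}\lambda^{D(\pi_i,\pi_j)},\qquad D=\frac12\sum_{\rm cells}I^2. \tag{1}
$$
Since $\sum I=0$, the exponent $D$ is an integer and $D\ge\frac12\sum|I|=\sum\max(I,0)$. In particular,
$$
D(\pi_i,\pi_j)\ge\#\{s:\{s\}\text{ is a cell}\}. \tag{2}
$$

For $g\in G$ let $\pi_g$ be the pattern with blocks $\{s,g(s)^*\}$. These are the ladder and twisted diagrams of [4], and $D(\pi_g,\pi_h)=d(g,h)$. All finite-$q$ corrections are contained in the signed measure
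$$
\nu=\mu-\sum_{g\in G}\delta_{\pi_g}.
$$
Relabelling the backward times of all sites by one element of $G$ preserves $\mu$, $\nu$ and $D$. We call this the $G$-symmetry.

To make use of unitarity, set $\delta_r=\delta_{a_sb_s}\delta_{a_{s+1}b_{s+1}}$ for $r=(s,s+1)$. For a set $S$ of steps, define
$$
w_S(a,b)=\overline{\prod_{r\in S}\Big(u(r)_{a_sa_{s+1}}u(r)^*_{b_sb_{s+1}}-\frac{\delta_r}{q}\Big)}\ \prod_{r\notin S}\frac{\delta_r}{q}. \tag{3}
$$
Let $\mu_S$ be obtained from $w_S$ as $\mu$ is from $w$. Then $\mu=\sum_S\mu_S$.

By the Weingarten formula, these quantities are rational in $z=1/q$ for large $q$. The proofs below show that they are regular at $z=0$, and we treat them as power series in $z$. We use the submultiplicative norm $\|\sum_m f_mz^m\|_y=\sum_m|f_m|y^m$. For a measure, the norm is also summed over patterns.

## V. Spectral form factor

### A. SFF diagrams

The first lemma bounds all subleading diagrams at one site.

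**Lemma 1. Total weight of the subleading local diagrams.** *Let $0<y\le1/(6t^2)$. The series for $\mu$ converges to $\mu$ whenever $1/q\le y$. The series $\nu$ has no constant term, and $\|\nu\|_y\le12|G|t^2y$.*

The second says that a diagram of order $q^{-m}$ consists of ladder and twisted segments separated by at most $4m$ steps. Moreover, no segment of the identity ladder contains a step of $S$.

**Lemma 2. Structure of the local diagrams at every order.** *Suppose the coefficient of $z^m$ in $\mu_S(\pi)$ is nonzero. Then there are a set $B$ of at most $4m$ steps and labels $h(r)\in\mathbb D_t$, one for each step, with these properties:*

1. *If $r=(s,s+1)\notin B$ and $h=h(r)$, then $\{s,h(s)^*\}$ is a block of $\pi$.*
2. *Adjacent steps outside $B$ have the same label.*
3. *$h(r)\ne\mathrm{id}$ for every $r\in S$.*

We now pass to clusters of sites. Let $Y\subsetneq\Lambda$ be nonempty and connected, and let $\partial Y$ be the set of outside sites adjacent to $Y$. Given $g\in G^{\partial Y}$, pin $\pi_i=\pi_{g_i}$ on $\partial Y$ and define
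$$
M_Y(g)=\sum_{\{\pi_j\}_{j\in Y}}\ \prod_{j\in Y}\nu(\pi_j)\prod_{\langle ij\rangle\text{ touching }Y}\lambda^{D(\pi_i,\pi_j)}. \tag{4}
$$
Let $c(Y,g)$ be the least number of walls on the bonds touching $Y$, among all *nonconstant* $G$-valued extensions of $g$ to $Y\cup\partial Y$. Thus $c(Y,g)\ge1$ even when $g$ is constant. From now on,
$$
\eta=12\,e^{14\Delta\epsilon}\,|G|\,t^2/q .
$$

**Lemma 3. Every cluster of subleading diagrams pays for a domain wall.** *If $\eta\le1$, then*
$$|M_Y(g)|\le\eta^{|Y|}\lambda^{t\,c(Y,g)}.$$

*Proof.* Lemma 1 is proved in Appendix A, and Lemmas 2 and 3 in Appendix B.

### B. Many-body quantum chaos

#### 1. General geometry

**Theorem 1. The quantum-classical mapping at finite $q$.** *Consider any of models 1–4, and suppose $\eta\le1/(3\Delta^2)$. Then*
$$
|\overline K-Z|\le Z\,\langle e^{3\eta n}-1\rangle+\eta^L, \tag{5}
$$
*where $n$ is the number of walls and $\langle\cdot\rangle$ is the Gibbs average of $Z$. For an open chain of any length, with $\theta=|G|\lambda^t$ and absolute implied constants, we also have*
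$$
\overline K=Z\,e^{O(\eta\theta L)}+O(\eta^L). \tag{6}
$$

*Proof.* Insert $\mu=\sum_g\delta_{\pi_g}+\nu$ in (1), and let $X$ be the set of sites carrying $\nu$. The term $X=\emptyset$ is $Z$. The term $X=\Lambda$ has modulus at most $\eta^L$ by Lemma 1.

Every other term is specified by $X$ and $g\in G^{\Lambda\setminus X}$. It is the product of the Boltzmann weights of the bonds not touching $X$ and of the factors $M_Y(g)$ over the connected components $Y$ of $X$. Extend $g$ into each $Y$ by a minimizer for $c(Y,g)$, and call the result $\hat g\in G^\Lambda$. A wall has weight at least $\lambda^t$. By Lemma 3, the term therefore has modulus at most $\eta^{|X|}$ times the Boltzmann weight of $\hat g$.

The map $(X,g)\mapsto(X,\hat g)$ is injective, and every component of $X$ contains an endpoint of a wall of $\hat g$. At most $\Delta^{2(k-1)}$ connected sets of $k$ sites contain a given site, as one sees by walking around a spanning tree. For fixed $\hat g$ with $n$ walls, it follows that
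$$
\sum_{X\neq\emptyset}\eta^{|X|}\le\exp\Big(2n\sum_{k\ge1}\Delta^{2(k-1)}\eta^k\Big)-1\le e^{3\eta n}-1 .
$$
This proves (5).

For an open chain and $k\ge1$, let $\beta_k$ be the weight (4) of an interior interval of $k$ sites, summed over its right boundary spin. Let $\beta'_k$ be the weight of an interval of $k$ sites at an end of the chain. By the $G$-symmetry, neither depends on the remaining boundary spin. Lemma 3 gives $|\beta_k|,|\beta_k'|\le\theta\eta^k$.

Put $\beta_0'=1$ and $\beta_0=\sum_{h\in G}\lambda^{d(\mathrm{id},h)}\ge\max(1,\theta)$. Define $N_0=1$ and $N_{\ell+1}=\sum_{k=0}^\ell\beta_kN_{\ell-k}$. Then $Z=|G|\beta_0^{L-1}$ and
$$
\overline K=|G|\sum_{k+k'<L}\beta'_k\beta'_{k'}N_{L-1-k-k'}+O(\eta^L).
$$
If all earlier ratios $N_{i+1}/N_i$ are at least $1/2$, then, since $\eta\le1/12$,
$$
|N_{\ell+1}/N_\ell-\beta_0|\le\theta\sum_{k\ge1}(2\eta)^k\le3\eta\theta\le\beta_0/4 .
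$$
By induction this holds for all $\ell$, so $N_{L-1}=\beta_0^{L-1}e^{O(\eta\theta L)}$. Lemma 3 also gives the sharper bound $|\beta'_k|\le\lambda^t\eta^k$. Hence the sum over $k,k'$ equals $N_{L-1}$ up to a relative error of at most $(1+3\eta\lambda^t)^2-1<0.6$, which is a factor $e^{O(\eta\theta)}$. This proves (6). ∎

We record a convenient form of (5). A given set of $n$ walls occurs in at most $|G|^{n+1}$ configurations. On a ring it occurs in at most $|G|^n$ when $n\ge1$. Each wall has weight at most $\lambda^{t-2}$, there are at most $\Delta L/2$ bonds, and $e^{3\eta n}-1\le3\eta e^n$. With $C_1=2\Delta e^{2\epsilon}$, this gives
$$
|\overline K-Z|\le3\eta|G|\,(e^{C_1L\theta}-1)+\eta^L,\qquad 0\le Z-|G|\le|G|\,(e^{C_1L\theta}-1). \tag{7}
$$
On a ring, the factor $|G|$ in the first bound can be dropped.

#### 2. Global TRS

The Ising scaling function of [4] is
$$
\kappa(x)=\begin{cases}2\cosh x,&\text{pbc},\\ 2e^x,&\text{obc}.\end{cases}
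$$
It is the limit of $Z$ as $t\to\infty$ with $Le^{-\epsilon\alpha(t)}\to x>0$. In this limit $L\theta$ is bounded. By (7), $\overline K\to\kappa(x)$ for both models 1 and 2 whenever $q/t^2\to\infty$. With this choice of Thouless length, some growth of $q$ is necessary.

**Lemma 4. A lower bound at every $q$.** *For model 1 on an open chain and every $q\ge2$,*
$$
\overline K\ge\frac L{40}\,e^{-\epsilon(1-1/q)\alpha(t)} .
$$

In the limit just described, the lower bound is asymptotic to $(x/40)e^{\epsilon\alpha(t)/q}$. It diverges if $q=o(t)$, that is, if $q=o(\ln L)$. For sufficiently large fixed $q$, a change of the Thouless length restores the scaling form.

**Theorem 2. Ising scaling at fixed $q$.** *Consider model 1 on a chain. There are constants $q_0,t_0,C$, depending only on $\epsilon$, with the following property. For all $q\ge q_0$ and $t\ge t_0$ there is a length $L_{\rm Th}(t,q)$, the same for obc and pbc, such that for all $L\ge3$,*
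$$
|\overline K-\kappa(x)|\le Ce^{-\epsilon t/2}\kappa(x)+C\,2^{-L},\qquad x=L/L_{\rm Th}(t,q).
$$
*This length satisfies*
$$
C^{-1}e^{(\epsilon-C/q)t}\le L_{\rm Th}(t,q)\le C\,e^{(\epsilon-\epsilon/q)t}.
$$

*Proof.* Lemma 4 and Theorem 2 are proved in Appendix C.

#### 3. Floquet TRS

**Corollary 1. The ramp and the generalized Potts scaling functions.** *Consider model 3 with $\epsilon$ and $\Delta$ fixed.*

*(a) If $L\to\infty$, $Lte^{-\epsilon t}\to0$ and $q\ge72\Delta^2e^{14\Delta\epsilon}t^3$, then $\overline K/2t\to1$.*

*(b) On a chain, let $t\to\infty$ through a fixed parity, with $Lte^{-\epsilon t}\to x>0$ and $q/(\ln L)^3\to\infty$. For obc,*
$$
\frac{\overline K}{2t}\to\begin{cases}e^{(1+e^\epsilon)x},&t\text{ odd},\\ e^{(3+e^{2\epsilon})x/2},&t\text{ even}.\end{cases}
$$
*For pbc,*
$$
\overline K-2t\to\begin{cases}e^{(1+e^\epsilon)x}+e^{(1-e^\epsilon)x}-2-2x,&t\text{ odd},\\[2pt] e^{(3+e^{2\epsilon})x/2}+e^{(e^{2\epsilon}-1)x/2}+2e^{(1-e^{2\epsilon})x/2}-4-2x,&t\text{ even}.\end{cases}
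$$

*Proof.* In (a) we have $\eta\le1/(3\Delta^2)$ and $L\theta\to0$, so (7) applies. In (b) we have $t\sim\epsilon^{-1}\ln L$, so $\eta\to0$ and $L\theta\to2x$. Then (7) gives $\overline K-Z=o(t)$ for obc and $\overline K-Z=o(1)$ for pbc. The displayed limits hold with $Z$ in place of $\overline K$ by the transfer matrix calculation of [4]. ∎

For model 4, the same argument gives the ramp $t$ and the scaling functions of [5], namely $\overline K/t\to e^x$ for obc and $\overline K-t\to e^x-x-1$ for pbc.

## VI. Discussion and outlook

The large-$q$ description of the SFF remains accurate in systems far larger than $q$, because unitarity confines the corrections to the neighbourhood of domain walls. Wu, Shivam and Chan asked what effect the many-body analogues of Sieber–Richter pairs [16] have. These diagrams belong to $\nu$. For $q\gg t^3$ they leave the Thouless scaling functions unchanged, as do all higher orders.

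Several questions remain open. For the Floquet models we do not reach fixed $q$, and we do not know the optimal power of $\ln L$. For model 1 with the unrenormalized Thouless length, the optimal power lies between 1 and 2. The constant $q_0$ in Theorem 2 is large, so the value $q=3$ simulated in [4] is not covered. We have also not treated TRS-breaking fields, brickwork circuits or correlation functions.

## Appendix A: Weingarten functions

We first recall the Weingarten formula [17,18]. Suppose a $q\times q$ matrix $u$ and its conjugate each occur $k\le q$ times in a product. Call the $2k$ index positions of the copies of $u$ *dots*, and likewise for $u^*$. Let $\mathfrak p$ pair the two dots of each matrix element.

The average is a sum over bijections $\sigma$ from the dots of $u$ to those of $u^*$. Each $\sigma$ identifies the matched indices and has weight $(\Gamma^{-1})_{\mathfrak p,\sigma^{-1}\mathfrak p}$, where $\Gamma_{\mathfrak p'\mathfrak p''}=N^{\mathrm{loops}(\mathfrak p',\mathfrak p'')}$.

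- For the COE, all bijections are allowed, $\Gamma$ is indexed by all pairings, and $N=q+1$.
- For the CUE, $\sigma$ sends row dots to row dots, $\Gamma$ is indexed by the pairings of row dots with column dots, and $N=q$.

We also use the standard count over pairings of $2k$ points,
$$
\sum_{\mathfrak p'}y^{\,k-\mathrm{loops}(\mathfrak p,\mathfrak p')}=\prod_{i=0}^{k-1}(1+2iy)\le e^{k(k-1)y}. \tag{8}
$$

*Proof of Lemma 1.* Apply the formula to each independent matrix at the site. This gives a sum over allowed bijections $\sigma$ of the $2t$ dots, with product weight $\mathrm{Wg}(\sigma)$. Let $\mathfrak w$ pair the two dots at the same time. The bijection $\sigma$ leaves $\ell(\sigma)=\mathrm{loops}(\mathfrak w,\sigma^{-1}\mathfrak w)\le t$ free labels. Let $P_\sigma$ be the law of the pattern when these labels are independent and uniform. Then
$$
\mu=\sum_\sigma\big[q^t\,\mathrm{Wg}(\sigma)\big]\,z^{t-\ell(\sigma)}\,P_\sigma . \tag{9}
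$$

The first factor depends only on $\sigma^{-1}\mathfrak p$, and the second only on $\sigma^{-1}\mathfrak w$. These two pairings determine $\sigma$ up to an allowed bijection that preserves both $\mathfrak p$ and $\mathfrak w$. Such a bijection is a dihedral map of $\mathbb Z_t$, and the allowed ones are exactly $G$:

- In model 3, all dihedral maps are allowed.
- In model 4, reflections exchange rows and columns and are excluded.
- In models 1 and 2, an allowed map preserves the pair of steps adjacent to time $0$, so it fixes $0$. Both such maps are allowed.

We now bound the three factors in (9).

Reveal the free labels one at a time. When $b$ values have appeared, the next label repeats each of them with probability $z$ and is new with probability $1-bz$. Hence $\|P_\sigma\|_y\le\prod_{i<t}(1+2iy)\le e^{t^2y}$.

By (8), the norms of the second factor sum to at most $e^{t^2y}$ over all values of $\sigma^{-1}\mathfrak w$.

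For a matrix occurring $k$ times, write $\Gamma=N^k(1+E)$. We have $\|1/N\|_y\le2y$ and $\|q/N\|_y\le e^{2y}$. By (8), the norms in each row of $E$ sum to at most $e^v-1$, where $v=2k(k-1)y\le1/3$. The Neumann series converges, and the norms in each row of $q^k\Gamma^{-1}$ sum to at most
$$
e^{2ky}(2-e^v)^{-1}\le e^{2ky+2v}\le e^{4k^2y}.
$$
The product over the independent matrices is at most $e^{4t^2y}$.

Together these bounds give $\|\mu\|_y\le|G|e^{6t^2y}$. At $z=0$ only the bijections preserving $\mathfrak p$ and $\mathfrak w$ survive in (9), so the constant term of $\mu$ is $\sum_g\delta_{\pi_g}$. Therefore $\|\nu\|_y=\|\mu\|_y-|G|\le12|G|t^2y$. ∎

## Appendix B: SFF diagrams

Lemma 2 concerns orders in $z$ at fixed $t$, so its proof needs no uniformity in $t$.

We use the known law of a corner of a circular ensemble matrix [19]. Let $X$ be $\sqrt q$ times the upper left $t\times t$ corner of $u$. For $q\ge2t$, its density on $\{XX^\dagger<q\}$ is proportional to $\det(1-XX^\dagger/q)^{\gamma q-\gamma'}$. For the CUE, $(\gamma,\gamma')=(1,2t)$. For the COE, $X$ is symmetric and $(\gamma,\gamma')=(\frac12,t+\frac12)$. With $p_k=\mathrm{Tr}(XX^\dagger)^k$, the logarithm of the density is
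$$
\text{const}-\gamma p_1+\sum_{k\ge1}z^k\Big(\frac{\gamma'p_k}k-\frac{\gamma p_{k+1}}{k+1}\Big).
$$
The term of order $z^k$ has degree at most $k+1\le2k$ in the conjugated entries.

For large $q$ the determinant factor is at most $e^{-\gamma p_1/2}$. We may therefore discard the region $p_1>q^{1/4}$ and use Taylor's theorem. For every polynomial $f$ in the corners of the independent matrices at a site, this gives an asymptotic expansion
$$
\overline f\sim\sum_{m'\ge0}z^{m'}\,\mathbb E[f\,\mathcal P_{m'}]. \tag{10}
$$
Here $\mathcal P_{m'}$ is a polynomial of degree at most $2m'$ in the conjugated entries. Under $\mathbb E$ the entries are independent centred complex Gaussians, subject to symmetry for the COE, and the off-diagonal entries have variance 1. Since $\overline f$ is rational in $q$, (10) is its Taylor series.

*Proof of Lemma 2.* The ensembles are invariant under $u\mapsto VuV$ with $V$ a diagonal unitary. This multiplies (3) by $\prod_sV_{a_s}^2(V_{b_s}^*)^2$. Hence every block of $\pi$ has equally many forward and backward points, and $x:=t-|\pi|\ge0$.

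Call a time $s$ *crowded* if the block of $s$ has more than two points. At most $2x$ times are crowded. For any other time, write its block as $\{s,p(s)^*\}$. The map $p$ is injective.

Represent $\pi$ by labels in $\{1,\dots,t\}$. Then $\mu_S(\pi)=z^x\prod_{i<|\pi|}(1-iz)\,\overline f$, where
$$
f=\prod_{r\in S}\big(X(r)_{a_sa_{s+1}}X(r)^*_{b_sb_{s+1}}-\delta_r\big)\prod_{r\notin S}\delta_r .
$$
By (10), there are $m'\le m-x$ and a monomial $\mathcal P$ of $\mathcal P_{m'}$ with $\mathbb E[f\mathcal P]\ne0$.

For a step $r=(s,s+1)$ with neither end crowded, put $\zeta_r=X(r)_{a_sa_{s+1}}$. This is an off-diagonal variable, and no other step of the forward path uses it. Let $B$ consist of the steps with a crowded end, together with the steps for which $\zeta_r^*$ divides $\mathcal P$. Then $|B|\le4x+2m'\le4m$.

Take $r=(s,s+1)\notin B$. There are three cases.

- If $r\notin S$, then $\delta_r=1$. So $p(s)=s$ and $p(s+1)=s+1$.
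- If $r\in S$ and $\delta_r=1$, then $f$ contains the factor $|\zeta_r|^2-1$, and no other factor of $f$ involves $\zeta_r$ or $\zeta_r^*$. But $\mathbb E[(|\zeta_r|^2-1)\zeta_r^k]=0$ for all $k\ge0$. This contradicts $\mathbb E[f\mathcal P]\ne0$, so the case does not occur.
- If $r\in S$ and $\delta_r=0$, then $\zeta_r$ divides $f$. Since $\zeta_r^*$ does not divide $\mathcal P$, it must occur along the backward path. The labels $a_s$ and $a_{s+1}$ occur there only at $p(s)$ and $p(s+1)$, so $p(s+1)=p(s)\pm1$.

Thus, for $r\notin B$, a unique dihedral map $h(r)$ agrees with $p$ at both ends of $r$, and $h(r)\neq\mathrm{id}$ if $r\in S$. If $(s-1,s)$ and $(s,s+1)$ both lie outside $B$, then $p(s-1)\ne p(s+1)$ forces their labels to agree. Finally, give each step in $B$ any label other than $\mathrm{id}$. ∎

*Proof of Lemma 3.* Write $c=c(Y,g)$. Allowing $\mathbb D_t$-valued extensions does not lower $c$. Indeed, if $g$ is nonconstant, compose the extension with any map $\mathbb D_t\to G$ that fixes $G$. If $g$ is constant, send all values other than that constant to a single other element of $G$. In both cases the extension stays nonconstant and gains no walls.

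*Step 1: inclusion–exclusion.* For $Y'\subseteq Y$ and $g'\in G^{Y\setminus Y'}$, let $M'(Y',g')$ be the sum (4) with $\mu$ in place of $\nu$ on $Y'$, and with $Y\setminus Y'$ pinned to $g'$. Let $\chi(Y',g')$ be 1 if all pinned spins $(g,g')$ are equal, and 0 otherwise. Expanding $\nu$, and using $\sum_{Y'}(-1)^{|Y\setminus Y'|}=0$, we get
$$
M_Y(g)=\sum_{Y',g'}(-1)^{|Y\setminus Y'|}\big[M'(Y',g')-\chi(Y',g')\big]. \tag{11}
$$
Now insert $\mu=\sum_S\mu_S$ at each site of $Y'$. This writes $M'$ as a sum of terms indexed by $(S_j)_{j\in Y'}$.

*Step 2: unitarity.* Suppose $\chi=1$. By the $G$-symmetry we may take all pinned spins to be $\mathrm{id}$. A bond from $j\in Y'$ to a pinned site then gives a factor $\lambda$ for each time with $a_j(s)\ne b_j(s)$. Hence
$$
M'=\overline{\mathrm{Tr}\prod_{r=(s,s+1)}\Big[\mathcal D_s\bigotimes_{j\in Y'}\big(u_j(r)\otimes u_j(r)^*\big)\Big]},
$$
where the trace is over the space of operators on $Y'$. The map $\mathcal D_s$ multiplies each matrix element by a phase and a power of $\lambda$, and it leaves diagonal elements unchanged.

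The decomposition (3) is $u_j\otimes u_j^*=\Pi_j+Q_j$, where $\Pi_j$ is the orthogonal projection onto the identity operator at site $j$. By unitarity, $\Pi_jQ_j=0$. Also, $\Pi=\bigotimes_j\Pi_j$ satisfies $\Pi\mathcal D_s=\Pi$.

If some step belongs to no $S_j$, the product contains $\Pi$. Moving this factor around the trace annihilates any $Q_j$. Such a term vanishes unless all $S_j$ are empty, in which case it equals $\mathrm{Tr}\,\Pi=1$. So $M'-1$ is the sum of the terms in which every step belongs to some $S_j$. This holds for all large $q$ and all $0<\lambda<1$, and hence coefficient by coefficient.

*Step 3: counting powers.* Suppose $\lambda^kz^m$ occurs in $M'-\chi$. It arises from sets $S_j$, patterns $\pi_j$ and orders $m_j$, with $\sum_jm_j=m$ and $k=\sum D(\pi_i,\pi_j)$, such that Lemma 2 applies at each $j\in Y'$. Let $B_j$ and $h_j(r)$ be given by that lemma. At a pinned site, let $B_j=\emptyset$ and let $h_j(r)$ be the pinned spin.

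For every step $r$, the configuration $j\mapsto h_j(r)$ on $Y\cup\partial Y$ is nonconstant. For $\chi=0$ the pinned spins already differ. For $\chi=1$, Step 2 gives a site with $r\in S_j$, and then $h_j(r)\ne\mathrm{id}$. Each of these $t$ configurations therefore has at least $c$ walls on the bonds touching $Y$.

Fix such a bond $\langle ij\rangle$. The steps outside $B_i\cup B_j$ form at most $|B_i|+|B_j|+1$ runs, and both labels are constant on each run. On a run where the labels differ, the two dihedral maps disagree at the left end $s$ of every step, with at most two exceptions. For each such $s$, the set $\{s\}$ is a cell. By (2),
$$
D(\pi_i,\pi_j)\ge\#\{r:h_i(r)\ne h_j(r)\}-3(|B_i|+|B_j|)-2 .
$$
Summing over the at most $\Delta|Y|$ bonds gives
$$
k\ge tc-12\Delta m-2\Delta|Y| . \tag{12}
$$

*Step 4: resummation.* Write $M_Y(g)=\sum_{k,m}M_{km}\lambda^kz^m$. By (11), every nonzero coefficient obeys (12). It also has $m\ge|Y|$, because $\nu$ has no constant term. Hence $k\ge tc-14\Delta m$. With $y=\lambda^{-14\Delta}/q$, Lemma 1 gives
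$$
|M_Y(g)|\le\lambda^{tc}\sum_{k,m}|M_{km}|\,y^m\le\lambda^{tc}\,\|\nu\|_y^{|Y|}\le\lambda^{tc}\eta^{|Y|}. \qquad ∎
$$

## Appendix C: SFF of the global TRS model at fixed $q$

### 1. Reduction to purities

Put $\tau=\alpha(t)/2$. In model 1 we have $U=W^TW$. Apart from diagonal half layers at its ends, $W$ consists of $\tau+1$ independent CUE layers separated by $\tau$ independent phase layers.

Now $\mathrm{Tr}\,U=\sum_{a,b}W_{ab}^2$, where $a,b$ are many-body basis states. The outer CUE layers are invariant under one-site diagonal phases, so all cross terms average to zero. Thus
$$\overline K=\sum_{a,b}\overline{|W_{ab}|^4}=q^L\sum_a\overline{|W_{ab}|^4}$$
for any fixed $b$, and the half layers drop out.

Averaging the last CUE layer and summing over $a$ gives $(1+\mathsf S_j)/(q+1)$ at each site, where $\mathsf S_j$ swaps two copies of site $j$. Therefore
$$
\overline K=\Big(\frac q{q+1}\Big)^L\sum_{A\subseteq\Lambda}f_\tau(A),\qquad f_\tau(A)=\overline{\mathrm{Tr}\,\varrho_A^2}. \tag{13}
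$$
Here $\varrho_A$ is the reduced density matrix of the state $\psi$ obtained from a product state by $\tau$ rounds. Each round is a CUE layer followed by a phase layer.

*Proof of Lemma 4.* Let $H$ be an initial interval of the chain. On the bond leaving $H$, split each phase into its row mean and a remainder, $\varphi_{ab}=\bar\varphi_a+\tilde\varphi_{ab}$. The two parts are independent, and $\tilde\varphi_{ab}$ has variance $\epsilon(1-1/q)$.

Let $\psi_0$ be the state obtained by setting $\tilde\varphi=0$. It is a product across that bond, so $\mathrm{Tr}\,\varrho_H^2\ge|\langle\psi_0|\psi\rangle|^4$. The average of $\psi$ over $\tilde\varphi$ is $\lambda^{\tau(1-1/q)/2}\psi_0$. Jensen's inequality gives $f_\tau(H)\ge\lambda^{2\tau(1-1/q)}$, which also holds trivially for $H=\emptyset,\Lambda$.

Adding a site to $A$ lowers the purity by a factor of at most $q$. Since $\psi$ is pure, passing to complements shows the same for removing a site. Thus $f_\tau(A)\ge q^{-|A\triangle H|}f_\tau(H)$.

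For $0\le i\le\lfloor L/20\rfloor$, let $H_i=\{1,\dots,20i\}$ and
$$p_i(A)=\Big(\frac q{q+1}\Big)^Lq^{-|A\triangle H_i|}.$$
Each $p_i$ is a probability distribution, and
$$
\sum_A\min(p_i,p_{i'})\le\sum_A\sqrt{p_ip_{i'}}=\Big(\frac{2\sqrt q}{q+1}\Big)^{20|i-i'|}\le3^{-|i-i'|}.
$$
Since $\max_ip_i\ge\sum_ip_i-\sum_{i<i'}\min(p_i,p_{i'})$, we get $\sum_A\max_ip_i(A)\ge L/40$. The lemma follows from (13). ∎

### 2. Proof of Theorem 2

Implied constants below depend only on $\epsilon$.

*Step 1: one round.* Regard $A$ as an Ising configuration with $n(A)$ walls, and let $\mathsf S_A=\prod_{j\in A}\mathsf S_j$. Split the operator $1$ or $\mathsf S_j$ at each site into $\sum_a|aa\rangle\langle aa|$, labelled $v_j=0$, and the remainder, labelled $v_j=1$.

In the Heisenberg picture, the phase average gives $\lambda^{2v_iv_j}$ on each wall and 1 on every other bond. The CUE average then sends $\sum_a|aa\rangle\langle aa|$ to $(1+\mathsf S_j)/(q+1)$. So one averaged round maps $\mathsf S_A$ to $\sum_{A'}T(A,A')\mathsf S_{A'}$, where
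$$
T(A,A')=\sum_{\{v_j\}}\prod_j\omega_j\prod_{\text{walls }\langle ij\rangle\text{ of }A}\lambda^{2v_iv_j}
$$
and $\omega_j$ is given by the following table.

| | spin $j$ unchanged | spin $j$ flipped |
|---|---|---|
| $v_j=1$ | $q/(q+1)$ | $-1/(q+1)$ |
| $v_j=0$ | $1/(q+1)$ | $1/(q+1)$ |

A site that touches no wall cannot flip, and it contributes a factor 1. At most $2n(A)$ sites touch a wall, and each one with $v_j=0$ increases the wall factor by at most $\lambda^{-4}$. With $R=1000$, this gives
$$
\sum_{A'}R^{2|A\triangle A'|}\,|T(A,A')|\le\rho^{\,n(A)},\qquad \rho=\lambda^2\Big(1+\frac{3R^2}{\lambda^4q}\Big)^2. \tag{14}
$$
Choose $q_0$ so that $\rho\le\lambda^{3/2}$ for $q\ge q_0$. Take $t$ large enough that $R\rho^\tau\le1/2$.

*Step 2: blocks.* Since $f_0=1$, the quantity $\Sigma_L=\sum_Af_\tau(A)$ is a sum over histories $(A_0,\dots,A_\tau)$ with weights $\prod_iT(A_i,A_{i+1})$.

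Call a bond a *seam* of a history if its two sites never flip and have equal spins. A seam is never a wall, so the weight factorizes over the blocks between seams. For histories without seams on an open chain of $\ell$ sites, define the following total weights.

- $\mathcal A^+_\ell$: both end spins are constant in time, the left one has a prescribed value, and the right one equals it.
- $\mathcal A^-_\ell$: the same, with the right end spin opposite to the left one.
- $\mathcal C_\ell$: the left end spin is constant in time with a prescribed value, and the right end is unconstrained.

In particular $\mathcal A_1^+=1$ and $\mathcal A^-_1=0$. Form generating functions in $\xi$, and set $F_\pm=\mathcal A^+\pm\mathcal A^-$. Summing over the spins on the seams gives
$$
\Sigma_L=J_L+[\xi^L]\begin{cases}\dfrac{2\,\mathcal C(\xi)^2}{1-F_+(\xi)},&\text{obc},\\[10pt] \displaystyle\sum_\pm\frac{\xi F_\pm'(\xi)}{1-F_\pm(\xi)},&\text{pbc}.\end{cases} \tag{15}
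$$
Here $J_L$ is the weight of the histories of the whole system without any seam. For pbc, the derivative counts the position of site 1 within its block.

*Step 3: bounds on blocks.* Consider a history without seams on a chain or ring of $\ell$ sites, of any length $\tau'\ge\tau$. Suppose it has $\Phi$ flips, and let $k=\min_{i<\tau}n(A_i)$. Each bond either touches a site that flips or is a wall at all times, so $\ell-1\le2\Phi+k$.

By (14), the histories with a given $k$ have total absolute weight at most $2^\ell R^{1-\ell}(R\rho^\tau)^k$. Those with $k\ge k_0$ therefore have total absolute weight at most
$$
2^{\ell+1}R^{1-\ell}(R\rho^\tau)^{k_0}. \tag{16}
$$

Take $k_0=0$. Then $J_L=O(2^{-L})$, and on $|\xi|\le3$ we have $\mathcal C=O(1)$ and
$$|F_\pm(\xi)-\xi|\le\frac{72}{R-6}<0.1.$$
On $|\xi|\le2$, Cauchy's estimate gives $|F'_\pm-1|<0.1$. By Rouché's theorem, $F_\pm=1$ has exactly one root $\xi_\pm$ in that disc. The root is real and lies within $0.1$ of 1. Taking residues in (15), we obtain
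$$
\Sigma_L=O(2^{-L})+\begin{cases}\mathcal Q\,\xi_+^{-L},&\text{obc},\\ \xi_+^{-L}+\xi_-^{-L},&\text{pbc},\end{cases}\qquad \mathcal Q=\frac{2\,\mathcal C(\xi_+)^2}{\xi_+F_+'(\xi_+)}. \tag{17}
$$

*Step 4: comparison with infinite depth.* A configuration without walls never changes. So the histories with $k=0$ contribute the same amount for every length $\tau'\ge\tau$. The number of walls is always even in $\mathcal A^+$ and always odd in $\mathcal A^-$. By (16), there are limiting functions $F_\infty$ and $\mathcal C_\infty$ such that, on $|\xi|\le3$,
$$
\mathcal A^+=F_\infty+O(\rho^{2\tau}),\qquad\mathcal A^-=O(\rho^\tau),\qquad\mathcal C=\mathcal C_\infty+O(\rho^\tau).
$$
Let $\xi_\infty$ and $\mathcal Q_\infty$ be the corresponding root and prefactor. Then
$$
\xi_\pm=\xi_\infty\mp\frac{\mathcal A^-(\xi_\infty)}{F_\infty'(\xi_\infty)}+O(\rho^{2\tau}),\qquad \mathcal Q=\mathcal Q_\infty+O(\rho^\tau). \tag{18}
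$$

To identify these limits, let $f_*(A)=(q^{|A|}+q^{L-|A|})/(q^L+1)$ be the mean purity of a Haar random state. The circuit preserves the law of that state, so $Tf_*=f_*$. Also, $f_*=1$ on configurations without walls. By (14),
$$|f_\tau-f_*|=|T^\tau(1-f_*)|\le\rho^\tau .$$
At fixed $L$, it follows that $\Sigma_L\to2(q+1)^L/(q^L+1)$ as $\tau\to\infty$. Comparing with (17) for obc and then letting $L\to\infty$, we find $\xi_\infty=q/(q+1)$ and $\mathcal Q_\infty=2$.

Put $\delta=\ln(\xi_\infty/\xi_+)$. By (18), $\delta=O(\rho^\tau)$ and $\ln(\xi_\infty/\xi_-)=-\delta+O(\rho^{2\tau})$. Equations (13) and (17) now give
$$
\overline K=O(2^{-L})+\begin{cases}\big(2+O(\rho^\tau)\big)\,e^{L\delta},&\text{obc},\\ e^{L\delta}+e^{-L[\delta+O(\rho^{2\tau})]},&\text{pbc}.\end{cases} \tag{19}
$$

*Step 5: the Thouless length.* The weights $T$ have both signs, so it remains to rule out cancellations in $\delta$, which does not depend on $L$. Take $L_0=\lceil400\lambda^{-2\tau(1-1/q)}\rceil$. Lemma 4 gives $\overline K\ge10$ for the open chain of length $L_0$. For $t$ large, (19) then forces $e^{L_0\delta}\ge3$, so $\delta\ge1/L_0>0$.

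Define $L_{\rm Th}=1/\delta$. The inequalities $1/L_0\le\delta\le O(\rho^\tau)$, with $t-2\le2\tau\le t$, give the stated bounds on $L_{\rm Th}$. They also give $\rho^{2\tau}/\delta=O(\lambda^{3\tau}\lambda^{-2\tau})=O(\lambda^\tau)$. With $x=L\delta$, the last exponential in (19) is
$$e^{-x(1+O(\lambda^\tau))}=e^{-x}+O(\lambda^\tau),$$
uniformly in $x\ge0$. Since $\rho^\tau\le\lambda^\tau=O(e^{-\epsilon t/2})$, the theorem follows. ∎
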